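# Sharp Minimax Risk for Regression with Many Controls under Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk for one regression coefficient when the regressors may react to earlier outcomes through an unknown rule, as they do in adaptive experiments and in time series. The regressor of interest is only required to have a nondegenerate innovation. With $n$ observations and $d$ linear controls, the minimax absolute error is

$$
\mathcal E_{n,d}\asymp \frac1{\sqrt n}+\frac dn\log\Big(1+\frac nd\Big).
$$

Root-$n$ estimation is therefore possible exactly when $d=O(\sqrt n/\log n)$, although least squares can lose this rate as soon as $d\to\infty$. The lower bound turns the orthogonal-code experiment of Hu and Simchi-Levi (2026) into a feedback code that fits inside a linear model. The upper bound is attained by a closed-form instrumental-variable estimator, which also gives Wald intervals without knowledge of the assignment rule. The same ideas give the minimax rate for the partial linear model with Hölder nuisances of orders $\gamma_\mu,\gamma_\pi$ on $[0,1]^p$, up to a logarithm in one boundary case. There, feedback replaces the classical root-$n$ condition $\gamma_\mu+\gamma_\pi>p/2$ by $\max\{\gamma_\mu,\gamma_\pi\}>p/2$.

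## 1 Introduction

In many data sets, today's outcome influences tomorrow's regressors. A platform selects users and prices in light of past sales, and a central bank responds to past inflation. The analyst rarely knows the rule behind this *feedback*. The usual identifying assumption is then weak exogeneity:

$$
Y_t=\beta T_t+X_t^\top\theta+\varepsilon_t,\qquad \mathbb E[\varepsilon_t\mid \text{past},X_t,T_t]=0,\qquad t=1,\dots,n. \tag{1}
$$

Here $T_t$ is a scalar treatment, $X_t\in\mathbb R^d$ collects the controls, and the target is $\beta$. We assume that the variance of $T_t$ given the past and $X_t$ is bounded below. For a binary treatment this is the overlap condition. The conditional mean of $T_t$ is unknown and may change arbitrarily over time.

With independent observations, least squares estimates $\beta$ at rate $n^{-1/2}$ even when $d$ is proportional to $n$ (Cattaneo et al., 2018). With feedback, the general guarantee comes from self-normalized martingale bounds (Lai and Wei, 1982; Abbasi-Yadkori et al., 2011) and has order

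$$
\sqrt{\frac dn\log\Big(1+\frac nd\Big)}. \tag{2}
$$

For completely unrestricted designs, a factor $\sqrt d$ is unavoidable (Khamaru et al., 2021; Lin et al., 2023b). Better guarantees in growing dimension are known when the assignment probabilities are given (Lin et al., 2023a), when few coordinates are adaptive (Lin et al., 2023b), or when the feedback is linear and short-lived (Mikusheva and Sølvsten, 2025). To our knowledge, these works leave the whole range between $n^{-1/2}$ and (2) open for the following question.

> *How accurately can a coefficient be estimated under unknown feedback when the treatment retains some randomness, and how many controls can root-$n$ inference tolerate?*

We answer it up to constants for all $n$ and $d$:

$$
\mathcal E_{n,d}\asymp \frac1{\sqrt n}+\frac dn\log\Big(1+\frac nd\Big).
$$

The cost of the controls is thus the square of (2). It cannot be reduced even if the errors are standard Gaussian and the rule generating the controls is known.

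Our starting point is the lower bound of Hu and Simchi-Levi (2026) for black-box learners with independent data. They hide a confounder among many orthogonal code functions, so that it imitates a treatment effect. A $d$-dimensional linear class contains too few orthogonal functions for this purpose. We show that feedback can take the place of orthogonality. As a result, linear and smooth classes lose the advantage over black-box classes that they enjoy under independent sampling.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|x\|_B^2=x^\top Bx$, and $\|T\|^2=\sum_{t\le n}T_t^2$. Total variation distance is denoted by $\mathrm{TV}$. Constants in $\lesssim$ and $\asymp$ depend only on the fixed model constants. Throughout,

$$
L:=d\log(1+n/d),\qquad\text{so that}\qquad (d\wedge n)\log 2\le L\le n .
$$

## 2 Literature Review

**Regression with adaptively collected data.** Lai and Wei (1982) prove asymptotic normality of least squares under a stability condition on the design. Without stability, Deshpande et al. (2018), Khamaru et al. (2021) and Ying et al. (2023) restore normality in fixed dimension by constructing predictable weights. Deshpande et al. (2023) treat sparse autoregressive and batched designs. Hadad et al. (2021) and Lin et al. (2023a) use known assignment probabilities. Lattimore (2023) shows that self-normalized confidence bounds cannot be improved in general. Our estimator belongs to the predictable-weights family. Its recursion is also related to defensive forecasting (Vovk et al., 2005), which keeps residuals nearly orthogonal to given features along every sample path.

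**Weak exogeneity with many controls.** Nickell (1981) found the bias of the fixed-effects estimator in dynamic panels. Lagged instruments remove it (Arellano and Bond, 1991), but they are weak for persistent regressors (Blundell and Bond, 1998). Mikusheva and Sølvsten (2025) show that least squares can be inconsistent in time series with $d$ proportional to $n$, and correct it under a linear model for the feedback. Our lower bound shows that some such additional restriction is needed for consistency.

**Black-box and smooth nuisances.** For independent data, Gu et al. (2026) and Gu (2026) show that balancing weights reduce the contribution of a learner's stochastic error to its square. Hu and Simchi-Levi (2026) give the matching lower bound for two learners. We use the same balancing principle, but our weights must be built sequentially. Smooth nuisances allow faster rates than black-box ones under independence (Donald and Newey, 1994; Robins et al., 2009). Bradic et al. (2019) found that a condition on the sum of two approximation exponents becomes a condition on their maximum when the ordering of the basis is unknown. Theorem 5 shows that feedback has the same effect for ordinary Hölder classes.

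## 3 Model Setup and Minimax Risk

We observe $(X_t,T_t,Y_t)_{t\in[n]}$. Let $\mathcal G_t$ be generated by the first $t-1$ observations and $X_t$, and let $\mathcal H_t$ be generated by $\mathcal G_t$ and $T_t$. Put

$$
\pi_t=\mathbb E[T_t\mid\mathcal G_t],\qquad u_t=T_t-\pi_t,\qquad v_t=\mathbb E[u_t^2\mid\mathcal G_t].
$$

Fix constants $c_0\ge3$ and $v\in(0,1/2]$.

**The linear model.** Let $\mathcal P_{n,d}$ contain all laws satisfying the following conditions.

- **(A1)** $Y_t=\beta T_t+X_t^\top\theta+\varepsilon_t$, with $\mathbb E[\varepsilon_t\mid\mathcal H_t]=0$ and $\mathbb E[\varepsilon_t^2\mid\mathcal H_t]\le c_0$.
- **(A2)** $v_t\ge v$ and $\mathbb E[u_t^4\mid\mathcal G_t]\le c_0$.
- **(A3)** $|\beta|\le1$, $\|\theta\|\le1$, $\mathbb E\|T\|^2\le c_0n$, and $\sum_t\mathbb E\|X_t\|^2\le nd$.

The last inequality holds when each control has second moment at most one. We assume no stationarity, mixing or eigenvalue condition. The coefficient is identified because $\mathbb E[u_tY_t]=\beta\,\mathbb E[u_t^2]$.

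**The smooth model.** Let $\mathcal C^\gamma$ be the unit Hölder ball of order $\gamma>0$ on $[0,1]^p$. Its members have derivatives up to order $\lceil\gamma\rceil-1$ bounded by one, and those of top order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant one. In the smooth model, $X_t\in[0,1]^p$, $|T_t|\vee|Y_t|\le c_0$, $v_t\ge v$, and

$$
\pi_t=\pi(X_t),\qquad \mathbb E[Y_t\mid\mathcal H_t]=\beta T_t+\mu(X_t),
$$

with $|\beta|\le1$, $\mu\in\mathcal C^{\gamma_\mu}$ and $\pi\in\mathcal C^{\gamma_\pi}$. The covariates may again depend on the past in any way.

**Minimax risk.** Define

$$
\mathcal E_{n,d}:=\inf_{\widehat\beta}\ \sup_{\mathbb P\in\mathcal P_{n,d}}\mathbb E_{\mathbb P}|\widehat\beta-\beta(\mathbb P)|,
$$

and let $\mathcal E_n(\gamma_\mu,\gamma_\pi)$ be the same quantity for the smooth model.

## 4 The Sharp Minimax Risk under Feedback

We begin with the lower bound and then construct an estimator that attains it. Inference and the smooth model follow. All proofs are in the appendices.

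**Theorem 1 (Finite-sample lower bound).** *There is a universal $c>0$ such that, for all $n,d\ge1$,*

$$
\mathcal E_{n,d}\ge c\Big(\frac1{\sqrt n}+\frac Ln\Big).
$$

*The bound holds even if all $\varepsilon_t,u_t$ are independent $N(0,1)$ variables, $\pi_t=X_t^\top\vartheta$ for a fixed unknown $\vartheta$ with $\|\vartheta\|\le1$, and $X_t$ is a known affine function of past treatments and outcomes.*

**Interpretation and distinction from prior lower bounds.** The experiment of Hu and Simchi-Levi (2026) rests on the following identity. If a hidden variable $\phi$ has mean zero and variance one, then

$$
\mathbb E_\phi\big[(1+\alpha t\phi)(1+ry\phi)\big]=1+\alpha r\,ty,\qquad t,y\in\{-1,1\}. \tag{3}
$$

For a single observation, confounding with amplitudes $\alpha$ and $r$ therefore looks exactly like a treatment effect $\alpha r$. Over many observations, the analyst gradually learns the confounder. Hu and Simchi-Levi prevent this by drawing it from exponentially many orthogonal functions.

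We instead let the analyst learn, and move the design in response. Let $\xi$ be an unknown coefficient with current posterior mean $M$ and standard deviation $\varsigma$. The variable $\phi=(\xi-M)/\varsigma$ has mean zero and variance one given the past. It is also a linear function of the observable controls $(1/\varsigma,M/\varsigma)$, with the fixed coefficients $(\xi,-1)$. Hence (3), or its Gaussian analogue, applies at every step. This repeated standardization is the feedback coding scheme of Schalkwijk and Kailath (1966); see also Horstein (1963) and Shayevitz and Feder (2011).

In the Gaussian case with $\alpha=r=\rho$, each observation multiplies the posterior precision by $1+2\rho^2$. Each coefficient must last for $m\approx n/d$ observations, and (A3) allows its precision to grow by a power of $m$. This permits $\rho^2\asymp\log(1+m)/m$, which is the second term of the theorem. The earlier $\sqrt d$ lower bounds concern designs without condition (A2).

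**The estimator.** Set $\kappa=\min\{\sqrt n,n/L\}$ and $\delta=4\sqrt{\kappa L/n}\le4$. Let

$$
S_t=dI_d+\sum_{i\le t}X_iX_i^\top,\qquad h_t=X_t^\top S_t^{-1}X_t,\qquad \iota_t=\mathbf 1\{\kappa h_t\le\delta\}.
$$

Starting from $U_0=0$, compute

$$
w_t=\iota_t\,\frac{T_t-\kappa X_t^\top S_t^{-1}U_{t-1}}{1+\kappa h_t},\qquad U_t=U_{t-1}+w_tX_t. \tag{4}
$$

For $k\le n$, put $z_{t,k}=w_t-X_t^\top S_k^{-1}U_k$ and

$$
V_k=\sum_{t\le k}w_t^2,\qquad \Delta_k=\sum_{t\le k}z_{t,k}T_t,\qquad \widehat\beta_k=\frac1{\Delta_k}\sum_{t\le k}z_{t,k}Y_t,
$$

with $\widehat\beta_k=0$ if $\Delta_k=0$. Computing $\widehat\beta_n$ takes $O(nd^2)$ operations.

The weight $w_t$ is $\mathcal H_t$-measurable, so it is a valid instrument. The vector $U_t$ records its accumulated correlation with the controls, and the large gain $\kappa$ pushes this correlation back toward zero. Apart from the scaling and the skipped high-leverage rounds, the correction is determined before $T_t$ is drawn. It therefore cannot cancel the innovation $u_t$, and the instrument stays strong.

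**Theorem 2 (Finite-sample upper bound).** *Let $\widehat\beta$ be the projection of $\widehat\beta_n$ onto $[-1,1]$. For all $n,d\ge1$,*

$$
\sup_{\mathbb P\in\mathcal P_{n,d}}\mathbb E_{\mathbb P}|\widehat\beta-\beta|\lesssim\frac1{\sqrt n}+\frac Ln .
$$

**Corollary 3.** *For all $n,d\ge1$,*

$$
\mathcal E_{n,d}\asymp\frac1{\sqrt n}+\frac dn\log\Big(1+\frac nd\Big).
$$

*Uniformly consistent estimation is possible if and only if $d=o(n)$. The rate $n^{-1/2}$ is attainable if and only if $d=O(\sqrt n/\log n)$.*

Least squares does not attain this rate. Appendix A gives a law in $\mathcal P_{n,d}$ under which its error is at least of order $\sqrt{d/n}$.

For inference, we stop the estimator at a fixed level of $V_k$, so that the design need not stabilize.

**Theorem 4 (Wald intervals).** *Consider laws in $\mathcal P_{n,d}$ with $d\log n=o(\sqrt n)$. Suppose that $\mathbb E[\varepsilon_t^2\mid\mathcal H_t]=\sigma^2$, $\mathbb E[\varepsilon_t^4\mid\mathcal H_t]\le C$ and $\sum_t\mathbb ET_t^4\le Cn$, for fixed $\sigma,C>0$. Fix $0<v_*<\bar v$ such that $\mathbb P(\sum_tv_t\ge\bar vn)\to1$; the choice $\bar v=v$ always qualifies. Let $\tau$ be the first $k$ with $V_k\ge v_*n$, or $n$ if there is none, and set*

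$$
\widehat\sigma^2=\frac1n\min_{\vartheta}\Big\{\sum_{t\le n}(Y_t-\widehat\beta_\tau T_t-X_t^\top\vartheta)^2+d\|\vartheta\|^2\Big\},\qquad \widehat{\mathrm{se}}=\frac{\widehat\sigma\sqrt{V_\tau}}{\Delta_\tau}.
$$

*Then*

$$
\frac{\widehat\beta_\tau-\beta}{\widehat{\mathrm{se}}}\Rightarrow N(0,1),\qquad \widehat{\mathrm{se}}\le\{1+o_{\mathbb P}(1)\}\frac{\sigma}{\sqrt{nv_*}}.
$$

If $n^{-1}\sum_tv_t\to\bar v$, an oracle that knows $\theta$ and uses the true innovations as instruments has standard error $\sigma/\sqrt{n\bar v}$. The bound above approaches this value as $v_*\uparrow\bar v$.

**Theorem 5 (Smooth nuisances).** *Let $\gamma_1=\gamma_\mu\wedge\gamma_\pi$ and $\gamma_2=\gamma_\mu\vee\gamma_\pi$. If $\gamma_2\ne p/2$, then*

$$
\mathcal E_n(\gamma_\mu,\gamma_\pi)\asymp n^{-1/2}+n^{-(\gamma_1+\gamma_2)/(p+2\gamma_1)}.
$$

*If $\gamma_2=p/2$, then $n^{-1/2}\lesssim\mathcal E_n(\gamma_\mu,\gamma_\pi)\lesssim n^{-1/2}\log(en)$.*

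Thus root-$n$ estimation is possible when $\gamma_2>p/2$ and impossible when $\gamma_2<p/2$. With independent data, $\gamma_1+\gamma_2>p/2$ suffices under the regularity conditions of Donald and Newey (1994). For equal smoothness, feedback moves this condition from $\gamma>p/4$ to $\gamma>p/2$. Below $p/2$, the rate $n^{-2\gamma/(p+2\gamma)}$ is the product of the two regression rates, so no undersmoothing or higher-order correction can improve on that product.

## 5 Discussion

Under unknown feedback, a random innovation in the treatment reduces the cost of $d$ controls from $\sqrt{L/n}$ to $L/n$, and no further. The obstruction is a confounder that the design keeps standardized while the analyst learns about it.

Several questions remain. Our hard designs are nonstationary, and stationarity might permit more controls. We have not optimized the dependence on $v$, which matters when exploration decays. Theorem 4 assumes homoskedastic errors and a known lower bound on the average innovation variance. Finally, Theorem 5 leaves a logarithmic gap at $\gamma_2=p/2$.

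## Appendix A. Omitted Proofs in Section 4

We use Le Cam's inequality in the following form. If $\bar P_0,\bar P_1$ are mixtures of laws in a model, with coefficients $\beta_0$ and $\beta_1$ respectively, then the minimax risk is at least

$$
\tfrac12|\beta_1-\beta_0|\,\{1-\mathrm{TV}(\bar P_0,\bar P_1)\}. \tag{5}
$$

This follows by integrating $|\widehat\beta-\beta_0|+|\widehat\beta-\beta_1|\ge|\beta_1-\beta_0|$ against $\bar P_0\wedge\bar P_1$.

### Proof of Theorem 1

Take $X_t=0$, independent standard Gaussian $T_t,\varepsilon_t$, and $\beta=\pm1/(2\sqrt n)$. The Kullback–Leibler divergence is $1/2$, so Pinsker's inequality and (5) give $\mathcal E_{n,d}\ge1/(4\sqrt n)$. If $d\le2$, then $L\le2\sqrt n$ and we are done. Assume $d\ge3$.

**The design.** Set

$$
K=(d-2)\wedge n,\quad m=\lceil n/K\rceil,\quad \rho^2=\frac{\log(1+m)}{108\,m},\quad b=\frac{\rho^2}{1+\rho^2},\quad \Lambda=\sqrt{1+2\rho^2}.
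$$

Write $t=jK+i$ with $i\in[K]$ and $0\le j<m$, so that time $t$ is a visit to unit $i$ after $j$ earlier visits. Each unit carries two numbers $M_i^+,M_i^-$, initially zero. At time $t$ the controls are

$$
X_t=3\rho\Lambda^j\big(\sqrt K\,e_i,\ M_i^+,\ M_i^-\big),
$$

where $e_i$ is the $i$th basis vector of $\mathbb R^K$. Here and below, vectors are padded with zeros to length $d$. After $(T_t,Y_t)$ is observed, we update

$$
M_i^s\leftarrow M_i^s+\rho\Lambda^{-j-2}\{Y_t-s(1+b)T_t\},\qquad s\in\{-1,+1\}. \tag{6}
$$

This rule is the same under all hypotheses.

**The hypotheses.** For a sign $s$ and $\xi\in\mathbb R^K$, let

$$
\theta=\tfrac13\big(\xi/\sqrt K,\ -\mathbf 1\{s=+1\},\ -\mathbf 1\{s=-1\}\big).
$$

Then $X_t^\top\theta=\rho\phi_t$, where $\phi_t=\Lambda^j(\xi_i-M_i^s)$. Let $P_{s,\xi}$ be the law generated by

$$
T_t=-s\rho\phi_t+u_t,\qquad Y_t=sb\,T_t+\rho\phi_t+\varepsilon_t,
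$$

with independent standard Gaussian noises. Its coefficient is $\beta=sb$, and $\pi_t=X_t^\top(-s\theta)$.

**Lemma A.1 (Gaussian feedback code).** *Let $\bar P_s$ be the mixture of $P_{s,\xi}$ over $\xi\sim N(0,I_K)$. Then $\bar P_+=\bar P_-$. Moreover, $P_{s,\xi}\in\mathcal P_{n,d}$ whenever $\|\xi\|^2\le8K$.*

The event $\|\xi\|^2\le8K$ has prior probability at least $7/8$. Conditioning the prior on it changes each mixture by at most $1/8$ in total variation. By (5),

$$
\mathcal E_{n,d}\ge\tfrac34b\ge\tfrac38\rho^2.
$$

The function $F(x)=\log(1+x)/x$ is decreasing and satisfies $F(6x)\ge F(x)/6$. If $K=d-2$, then $m\le2n/K\le6n/d$, so $F(m)\ge L/(6n)$. If $K=n$, then $F(m)=\log2\ge L/(6n)$. Since $\rho^2=F(m)/108$, the theorem follows. ∎

### Proof of Theorem 2

Define

$$
Q_k=\|U_k\|_{S_k^{-1}}^2,\qquad N_k=\sum_{t\le k}X_t\varepsilon_t,\qquad R_k=\|N_k\|^2_{S_k^{-1}}.
$$

We need three lemmas.

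**Lemma A.2 (Pathwise balance).** *For every $k\le n$,*

$$
V_k\le\|T\|^2,\qquad \kappa Q_k\le\tfrac12\|T\|^2,\qquad w_k^2\le2T_k^2+\delta\|T\|^2,
$$

$$
\Delta_k\ge V_k+\frac{\kappa Q_k}4-\frac{\|T\|^2}\kappa.
$$

**Lemma A.3 (Leverage and noise).** *With probability at least $1-d/n$, at most $\delta n/8$ indices have $\iota_t=0$. If $\tau\le n$ is a random time with $\{\tau\ge t\}\in\mathcal G_t$ for all $t$, then $\mathbb ER_\tau\le c_0L$.*

**Lemma A.4 (Strength of the instrument).** *There is a random variable $\Xi$ with $\mathbb E\Xi^2\lesssim n$ such that $(1+\delta)^2V_n\ge\sum_t\iota_tv_t+\Xi$.*

Since $\sum_{t\le k}z_{t,k}X_t=dS_k^{-1}U_k$, whenever $\Delta_k\neq0$ we have

$$
\Delta_k(\widehat\beta_k-\beta)=\sum_{t\le k}w_t\varepsilon_t+U_k^\top S_k^{-1}(d\theta-N_k).
$$

Using $S_k\succeq dI_d$ and $\|\theta\|\le1$, we obtain

$$
\Big|\Delta_k(\widehat\beta_k-\beta)-\sum_{t\le k}w_t\varepsilon_t\Big|\le\sqrt{Q_k}\,\big(\sqrt d+\sqrt{R_k}\big). \tag{7}
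$$

If $d>n$, then $L/n\ge\log2$ and the theorem follows from $|\widehat\beta-\beta|\le2$. Assume $d\le n$, so that $d\lesssim L$. Put $c_1=v/100$, and consider the event

$$
\Omega=\Big\{\sum_t\iota_t\ge n/2,\quad |\Xi|\le vn/4,\quad \|T\|^2\le c_1\kappa n/2\Big\}.
$$

Lemmas A.3 and A.4 and Markov's inequality give

$$
\mathbb P(\Omega^c)\lesssim \frac dn+\frac1n+\frac1\kappa\lesssim \frac1{\sqrt n}+\frac Ln.
$$

On $\Omega$, Lemma A.4 and $\delta\le4$ give $V_n\ge c_1n$. By Lemma A.2,

$$
\Delta_n\ge\frac{c_1n}2+\frac{\kappa Q_n}4\ge\max\Big\{\frac{c_1n}2,\ \sqrt{\frac{c_1n\kappa Q_n}2}\Big\}.
$$

Projection does not increase the error, so (7) gives, on $\Omega$,

$$
|\widehat\beta-\beta|\lesssim\frac1n\Big|\sum_tw_t\varepsilon_t\Big|+\frac{\sqrt d+\sqrt{R_n}}{\sqrt{n\kappa}}.
$$

The sum is a martingale with second moment at most $c_0\mathbb EV_n\le c_0^2n$. By Lemma A.3, the last term has expectation at most a constant times

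$$
\sqrt{\frac L{n\kappa}}\le\frac L{2n}+\frac1{2\kappa}\le \frac Ln+\frac1{\sqrt n}.
$$

Adding $2\mathbb P(\Omega^c)$ completes the proof. ∎

### Proof of Corollary 3

Theorems 1 and 2 give the rate. The quantity $L/n=F(n/d)$ tends to zero exactly when $n/d\to\infty$. If $L=O(\sqrt n)$, then $d=O(\sqrt n)$, hence $\log(1+n/d)\gtrsim\log n$ and $d=O(\sqrt n/\log n)$. The converse follows from $L\le d\log(1+n)$. ∎

### The error of least squares

Let $n=2md$, and split time into $d$ blocks of length $2m$. Take $\beta=0$, $\theta=0$ and independent standard Gaussian $u_t,\varepsilon_t$. In block $i$, set $X_t=\sqrt d\,e_i$ and let $E_i$ be the sum of the first $m$ errors. Set $T_t=u_t$ in the first half of the block and $T_t=u_t+\operatorname{sign}(E_i)$ in the second. This law belongs to $\mathcal P_{n,d}$.

Let $\bar T_i$ be the block mean of $T_t$. The least squares error has denominator at most $\|T\|^2$, and its numerator is the sum of the independent terms $\sum_{t\in\text{block }i}(T_t-\bar T_i)\varepsilon_t$. Each term has mean $-\mathbb E|E_i|/2\asymp-\sqrt m$ and second moment $O(m)$. As $d\to\infty$, with probability tending to one, the numerator has magnitude at least of order $\sqrt{nd}$ and $\|T\|^2\le4n$. The error is then at least of order $\sqrt{d/n}$. ∎

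### Proof of Theorem 4

Here $L=o(\sqrt n)$, so eventually $\kappa=\sqrt n$, and $\delta\to0$. Since $v_t\le\sqrt{c_0}$, Lemmas A.3 and A.4 give $V_n\ge\bar vn-o_{\mathbb P}(n)$. The level $v_*n$ is therefore reached with probability tending to one.

We have $\max_tT_t^2\le(\sum_tT_t^4)^{1/2}=O_{\mathbb P}(\sqrt n)$, so Lemma A.2 gives $\max_tw_t^2=o_{\mathbb P}(n)$. Hence $V_\tau/n\to v_*$ in probability.

Because $\{\tau\ge t\}\in\mathcal G_t$, the variables $\mathbf 1\{\tau\ge t\}w_t\varepsilon_t/\sqrt{v_*n}$ are martingale differences. Their conditional variances sum to $\sigma^2+o_{\mathbb P}(1)$. Their conditional fourth moments sum to at most $CV_\tau\max_tw_t^2/(v_*n)^2=o_{\mathbb P}(1)$. Under these two conditions, the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) shows that their sum converges in law to $N(0,\sigma^2)$.

By Lemmas A.2 and A.3, the right side of (7) at $k=\tau$ is $O_{\mathbb P}(n^{1/4}\sqrt L)=o_{\mathbb P}(\sqrt n)$. Lemma A.2 also gives $\Delta_\tau\ge V_\tau-O_{\mathbb P}(\sqrt n)$. Both claims follow with $\sigma$ in place of $\widehat\sigma$. In particular, $\widehat\beta_\tau-\beta=O_{\mathbb P}(n^{-1/2})$.

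It remains to show that $\widehat\sigma$ is consistent. Let $X$ be the $n\times d$ design matrix, and define the norm

$$
\|y\|_*^2=y^\top(I_n-XS_n^{-1}X^\top)y=\min_\vartheta\{\|y-X\vartheta\|^2+d\|\vartheta\|^2\}\le\|y\|^2.
$$

Then $\sqrt n\,\widehat\sigma=\|\varepsilon+X\theta-(\widehat\beta_\tau-\beta)T\|_*$. We have $\|X\theta\|_*^2\le d$ and $\|(\widehat\beta_\tau-\beta)T\|_*=O_{\mathbb P}(1)$, while $\|\varepsilon\|_*^2=\|\varepsilon\|^2-R_n=n\sigma^2+o_{\mathbb P}(n)$. Thus $\widehat\sigma\to\sigma$ in probability. ∎

### Proof of Theorem 5

Write $r_n=n^{-(\gamma_1+\gamma_2)/(p+2\gamma_1)}$.

**Lower bound.** Let $P^b$ denote the law under which the pairs $(T_t,Y_t)\in\{-1,1\}^2$ are independent with probabilities $(1+bT_tY_t)/4$. For any covariate rule based on the past, this law has $\beta=b$ and $\mu=\pi=0$. The choices $b=\pm1/(4\sqrt n)$ have Kullback–Leibler divergence at most $3/16$, so (5) gives the term $n^{-1/2}$.

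For $|a|\le1/2$, let $x(a)=((1+a)/2,1/2,\dots,1/2)$. Fix smooth functions $\psi_1,\psi_2$, compactly supported in $(0,1)^p$, such that

$$
\psi_1(x(a))=\frac1{\sqrt{1-a^2}},\qquad \psi_2(x(a))=\frac a{\sqrt{1-a^2}}.
$$

Let $q=\lceil n^{1/(p+2\gamma_1)}\rceil$, and divide $[0,1]^p$ into $K=q^p$ equal cubes with lower corners $o_i$. For $\xi\in\{-1,1\}^K$, put

$$
f_\xi(x)=\sum_{i\le K}(\xi_i\psi_1-\psi_2)\big(q(x-o_i)\big).
$$

The summands have disjoint supports, so the Hölder norm of $f_\xi$ of any fixed order $\gamma$ is $O(q^\gamma)$. Choose $c\in(0,1/16]$ small enough that $\alpha=cq^{-\gamma_\pi}$ and $r=cq^{-\gamma_\mu}$ satisfy $\alpha f_\xi\in\mathcal C^{\gamma_\pi}$ and $rf_\xi\in\mathcal C^{\gamma_\mu}$.

Under $P_\xi$, the pair $(T_t,Y_t)\in\{-1,1\}^2$ has conditional probabilities

$$
\tfrac14\{1+\alpha T_tf_\xi(X_t)\}\{1+rY_tf_\xi(X_t)\}. \tag{8}
$$

Thus $\beta=0$, $\pi=\alpha f_\xi$ and $\mu=rf_\xi$.

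The covariates are chosen as follows. Let $M_i$ be the current posterior mean of $\xi_i$, computed from the uniform prior and the likelihood (8). Take the smallest $i$ with $|M_i|\le1/2$ and set $X_t=o_i+x(M_i)/q$. If there is no such $i$, set $X_t=0$. This is a fixed function of the past, and we use it under $P^{\alpha r}$ too.

In the first case,

$$
f_\xi(X_t)=\frac{\xi_i-M_i}{\sqrt{1-M_i^2}}\in[-\sqrt3,\sqrt3], \tag{9}
$$

and in the second case $f_\xi(X_t)=0$. Hence $v_t\ge1-3\alpha^2\ge1/2$, and every $P_\xi$ lies in the model.

**Lemma A.5 (Binary feedback code).** *The uniform mixture $\bar P$ of the laws $P_\xi$ satisfies $\mathrm{TV}(\bar P,P^{\alpha r})\le1/4$.*

By (5), the risk is at least $3\alpha r/8\asymp r_n$.

**Upper bound.** Let $\eta=n^{-\gamma_1/(p+2\gamma_1)}$. Put $\ell_n=\log(en)$ if $\gamma_2=p/2$, and $\ell_n=1$ otherwise.

**Lemma A.6 (Balanced residuals).** *Let $A$ be either $T$ or $Y$. One can compute from the data a sequence $w_t^A$ with the following properties.*

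1. *$w_t^A=A_t-\mathbb E[A_t\mid\mathcal G_t]+\zeta_t^A$, where $\zeta_t^A$ is $\mathcal G_t$-measurable and $\mathbb E\sum_t(\zeta_t^A)^2\lesssim n\eta^2$.*
2. *$\sum_tw_t^AA_t\ge\frac34\sum_t(w_t^A)^2-Z$, where $\mathbb EZ^2\lesssim n$.*
3. *For each fixed $g\in\mathcal C^{\gamma_2}$, $\mathbb E|\sum_tw_t^Ag(X_t)|\lesssim\ell_n\sqrt n+nr_n$.*

Let $D=\sum_tw_t^TT_t$. Parts 1 and 2 give

$$
D\ge\tfrac34\sum_tv_t+\tfrac34\sum_t(u_t^2-v_t+2u_t\zeta_t^T)-Z.
$$

The middle sum is a martingale with second moment $O(n)$. Hence $D\ge vn/2$ except with probability $O(1/n)$. Write $\varepsilon_t=Y_t-\beta T_t-\mu(X_t)$.

*Case 1: $\gamma_\mu\ge\gamma_\pi$.* Take $\widehat\beta=D^{-1}\sum_tw_t^TY_t$. Then

$$
D(\widehat\beta-\beta)=\sum_tw_t^T\varepsilon_t+\sum_tw_t^T\mu(X_t).
$$

*Case 2: $\gamma_\mu<\gamma_\pi$.* Take $\widehat\beta=D^{-1}\sum_tw_t^YT_t$. Since $Y_t-\mathbb E[Y_t\mid\mathcal G_t]=\beta u_t+\varepsilon_t$,

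$$
D(\widehat\beta-\beta)=\sum_t(\varepsilon_t+\zeta_t^Y-\beta\zeta_t^T)u_t+\sum_t(w_t^Y-\beta w_t^T)\pi(X_t).
$$

In each case, the first sum is a martingale with second moment $O(n)$, and part 3 bounds the second. Set $\widehat\beta=0$ if $D=0$, and project onto $[-1,1]$. The risk is then $O(\ell_nn^{-1/2}+r_n)$. ∎

## Appendix B. Omitted Proofs in Appendix A

### Proof of Lemma A.1

Fix $s$ and draw $\xi\sim N(0,I_K)$. We show by induction that, given the past, the coordinates of $\xi$ are independent, and $\xi_i\sim N(M_i^s,\Lambda^{-2j})$ after $j$ visits to unit $i$. This holds initially.

If it holds before time $t$, then $\phi_t\sim N(0,1)$ given the past. Observing $(T_t,Y_t)$ is equivalent to observing

$$
-sT_t=\rho\phi_t-su_t,\qquad Y_t-sbT_t=\rho\phi_t+\varepsilon_t.
$$

The posterior of $\phi_t$ is therefore Gaussian, with precision $1+2\rho^2=\Lambda^2$ and mean $\rho\Lambda^{-2}\{Y_t-s(1+b)T_t\}$. Since $\xi_i=M_i^s+\Lambda^{-j}\phi_t$, this is the update (6). The other coordinates are unaffected, which completes the induction.

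It follows that, given the past, $(T_t,Y_t)$ is centered Gaussian with

$$
\operatorname{Var}T_t=1+\rho^2,\qquad \operatorname{Cov}(T_t,Y_t)=sb(1+\rho^2)-s\rho^2=0,\qquad \operatorname{Var}Y_t=(1+\rho^2)(1-b^2).
$$

This law does not depend on $s$, and neither does the rule for $X_t$. Thus $\bar P_+=\bar P_-$.

Now suppose $\|\xi\|^2\le8K$. Conditions (A1) and (A2) are immediate, $b\le1$, and $\|\theta\|^2\le(8+1)/9=1$. It remains to check the two moment bounds in (A3).

For either sign $s'$, the statistic $M_i^{s'}$ is a posterior mean of $\xi_i$ under $\bar P_{s'}$, so its second moment is at most one. The same is true under $\bar P_s$, because the mixtures coincide. Also, $\phi_t$ has second moment one under the Gaussian prior.

Each of $M_i^+$, $M_i^-$ and $\phi_t$ has the form $a\xi_i+G$, where $a$ is deterministic and $G$ is a linear combination of the noises. Hence $a^2+\mathbb EG^2\le1$, and the second moment given $\xi$ is at most $1+\xi_i^2$. Since $Km\le2n$, the sum of $1+\xi_i^2$ over all visits is at most $n+8Km\le17n$.

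Under $P_{s,\xi}$, therefore, $\mathbb E\|T\|^2\le n+17\rho^2n\le2n$. Using $K+34\le12d$,

$$
\sum_t\mathbb E\|X_t\|^2\le9\rho^2\Lambda^{2m}(K+34)\,n\le108\rho^2\Lambda^{2m}\,nd.
$$

Finally, $\Lambda^{2m}\le e^{2m\rho^2}\le\sqrt{1+m}$ and $\sqrt{1+m}\,\log(1+m)\le m$. Thus $108\rho^2\Lambda^{2m}\le1$. ∎

### Proof of Lemma A.2

When $\iota_t=1$, recursion (4) says that $T_t=w_t+\kappa X_t^\top S_t^{-1}U_t$. When $\iota_t=0$, we have $w_t=0$. In both cases,

$$
w_tT_t=w_t^2+\kappa(U_t-U_{t-1})^\top S_t^{-1}U_t\ge w_t^2+\frac\kappa2\Big(Q_t-\|U_{t-1}\|^2_{S_t^{-1}}\Big)\ge w_t^2+\frac\kappa2(Q_t-Q_{t-1}),
$$

where the last step uses $S_t\succeq S_{t-1}$. Summing gives

$$
V_k+\frac\kappa2Q_k\le\sum_{t\le k}w_tT_t\le\sqrt{V_k}\,\|T\|. \tag{10}
$$

Hence $V_k\le\|T\|^2$ and $\kappa Q_k/2\le\sqrt{V_k}\|T\|-V_k\le\|T\|^2/4$. If $\iota_k=1$, Cauchy–Schwarz then gives

$$
w_k^2\le2T_k^2+2\kappa^2h_kQ_{k-1}\le2T_k^2+\delta\|T\|^2.
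$$

The ridge hat matrix is a contraction, so $\|\sum_{t\le k}X_tT_t\|_{S_k^{-1}}\le\|T\|$. Together with (10), this gives

$$
\Delta_k\ge V_k+\frac\kappa2Q_k-\sqrt{Q_k}\,\|T\|\ge V_k+\frac\kappa4Q_k-\frac{\|T\|^2}\kappa .\qquad∎
$$

### Proof of Lemma A.3

This is the determinant argument of Lai and Wei (1982). Since $h_t=1-\det S_{t-1}/\det S_t$,

$$
\sum_th_t\le\log\frac{\det S_n}{\det S_0}\le d\log\Big(1+\frac1{d^2}\sum_t\|X_t\|^2\Big).
$$

Jensen's inequality gives $\mathbb E\sum_th_t\le L$. By Markov's inequality, $\sum_t\|X_t\|^2\le n^2$ with probability at least $1-d/n$. On that event $\sum_th_t\le2L$, so at most $2\kappa L/\delta=\delta n/8$ indices have $\kappa h_t>\delta$.

Next, $S_t\succeq S_{t-1}$ implies

$$
R_t\le R_{t-1}+2\varepsilon_tX_t^\top S_t^{-1}N_{t-1}+\varepsilon_t^2h_t.
$$

All terms are integrable, since $R_t\le\sum_{i\le t}\varepsilon_i^2$ and $(X_t^\top S_t^{-1}N_{t-1})^2\le R_{t-1}$. Multiply by $\mathbf 1\{\tau\ge t\}$, sum, and take expectations. The cross terms vanish by (A1), leaving $\mathbb ER_\tau\le c_0\mathbb E\sum_th_t\le c_0L$. ∎

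### Proof of Lemma A.4

Let $\zeta_t=\pi_t-\kappa X_t^\top S_t^{-1}U_{t-1}$. Both $\zeta_t$ and $\iota_t$ are $\mathcal G_t$-measurable. By (4),

$$
(1+\delta)^2V_n\ge\sum_t\iota_t(u_t+\zeta_t)^2\ge\sum_t\iota_tv_t+\Xi,\qquad \Xi=\sum_t\iota_t(u_t^2-v_t+2u_t\zeta_t).
$$

The first inequality and Lemma A.2 give

$$
\mathbb E\sum_t\iota_t\zeta_t^2\le\mathbb E\sum_t\iota_t(u_t+\zeta_t)^2\le25c_0n.
$$

The summands of $\Xi$ are martingale differences. Therefore $\mathbb E\Xi^2\le2c_0n+8\sqrt{c_0}\cdot25c_0n$. ∎

### Proof of Lemma A.5

Under $\bar P$, the posterior of $\xi$ is a product law, since each factor (8) involves at most one coordinate. While some cube has $|M_i|\le1/2$, the variable (9) has posterior mean zero and variance one. By (3), the next pair then has predictive probabilities $(1+\alpha rT_tY_t)/4$.

Hence $\bar P$ and $P^{\alpha r}$ give equal probability to every path on which the cubes are never exhausted. Their total variation distance is at most the $\bar P$-probability of exhaustion.

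Put $\rho=\alpha\vee r=cq^{-\gamma_1}\le1/16$, and let $\mathcal L$ be four times (8). By (9), $|\mathcal L-1|\le2\sqrt3\rho+3\rho^2$. With expectations taken under the current posterior, one step changes the active $M_i$ by

$$
\frac{|\mathbb E[(\xi_i-M_i)(\mathcal L-1)]|}{\mathbb E\mathcal L}\le\frac{2\sqrt3\rho+3\rho^2}{1-\rho^2}\le4\rho .
$$

Each $M_i$ is a martingale started at zero, and at most one of them moves at each step. At the final time, therefore, $\mathbb E\sum_iM_i^2\le16n\rho^2$. Exhaustion forces $\sum_iM_i^2>K/4$. Its probability is thus at most $64n\rho^2/K\le64c^2\le1/4$. ∎

### Proof of Lemma A.6

We omit the superscript $A$. Here $\mathbb E[A_t\mid\mathcal G_t]=f(X_t)$, where $f=\pi$ or $f=\beta\pi+\mu$. In both cases $f$ lies in a fixed multiple of $\mathcal C^{\gamma_1}$.

**A preliminary forecast.** This ball has an $\eta$-net in the supremum norm with log-cardinality $O(\eta^{-p/\gamma_1})=O(n\eta^2)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For squared loss on a bounded interval, exponential weighting of $N$ experts has regret $O(\log N)$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

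Applied to the net, it gives bounded $\mathcal G_t$-measurable forecasts $\widehat f_t$. Put $e_t=f(X_t)-\widehat f_t$. Taking expectations in the regret bound against the net point nearest to $f$ gives $\mathbb E\sum_te_t^2\lesssim n\eta^2$.

**Features for $\mathcal C^{\gamma_2}$.** Choose $J$ with $2^J\le n^{1/(p+2\gamma_1)}<2^{J+1}$. For $0\le j\le J$, partition $[0,1]^p$ into dyadic cubes $B$ of side $2^{-j}$, with lower corners $o_B$. Let $\Psi_j(x)$ have the coordinates

$$
\mathbf 1\{x\in B\}\,\{2^j(x-o_B)\}^\nu,
$$

indexed by the cubes $B$ and the multi-indices $|\nu|<\gamma_2$. Then $\|\Psi_j(x)\|\lesssim1$.

For $g\in\mathcal C^{\gamma_2}$, let $g_j$ be its piecewise Taylor polynomial at level $j$, with $g_{-1}=0$. We have $\|g-g_j\|_\infty\lesssim2^{-j\gamma_2}$. By equivalence of norms on polynomials of fixed degree,

$$
g_j-g_{j-1}=\langle\Psi_j,\vartheta_j\rangle,\qquad \|\vartheta_j\|\lesssim\omega_j:=2^{j(p/2-\gamma_2)}.
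$$

Put $W=\sum_{j\le J}\omega_j$ and $\Phi=(\sqrt{\omega_j/W}\,\Psi_j)_{j\le J}$. Then $\|\Phi(x)\|\lesssim1$, and $g_J=\langle\Phi,\vartheta\rangle$ for a vector with $\|\vartheta\|\lesssim W$. Summing the geometric series gives

$$
W\sqrt n\lesssim\ell_n\sqrt n+nr_n,\qquad \eta\,2^{-J\gamma_2}\asymp r_n. \tag{11}
$$

**The recursion.** Let $\Phi_t=c'(\Phi(X_t),\widehat f_t)$, with a constant $c'>0$ ensuring $\|\Phi_t\|\le1$. Put $\lambda=\eta^2/2\le1/2$. Starting from $U_0=0$, set

$$
a_t=\lambda\langle\Phi_t,U_{t-1}\rangle,\qquad w_t=A_t-\widehat f_t-a_t,\qquad U_t=U_{t-1}+w_t\Phi_t.
$$

Thus $\zeta_t=e_t-a_t$. Expanding $\|U_t\|^2$ and summing gives

$$
\lambda\|U_n\|^2\le\sum_t(2w_ta_t+\lambda w_t^2). \tag{12}
$$

We have $\mathbb E[2w_ta_t\mid\mathcal G_t]=2\zeta_ta_t\le e_t^2-\zeta_t^2$ and $\mathbb E[w_t^2\mid\mathcal G_t]\le c_0^2+\zeta_t^2$. Hence

$$
\lambda\,\mathbb E\|U_n\|^2+\tfrac12\mathbb E\sum_t\zeta_t^2\le\mathbb E\sum_te_t^2+\lambda c_0^2n\lesssim n\eta^2.
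$$

This proves part 1 and shows that $\mathbb E\|U_n\|^2\lesssim n$.

For part 2, write $\sum_tw_tA_t=\sum_tw_t^2+\sum_tw_ta_t+\sum_tw_t\widehat f_t$. By (12), the second sum is at least $-\frac14\sum_tw_t^2$. The third has absolute value at most $Z:=\|U_n\|/c'$.

For part 3, we have $|\sum_tw_tg_J(X_t)|\lesssim W\|U_n\|$. In $\sum_tw_t(g-g_J)(X_t)$, the component $A_t-f(X_t)$ contributes a martingale with second moment $O(n)$. The component $\zeta_t$ contributes $O(n\eta\,2^{-J\gamma_2})$ in expected absolute value, by Cauchy–Schwarz and part 1. The claim follows from (11). ∎
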